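# Exact χ² bounds for quasi-empirical likelihood under symmetry: a critical weight and a critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quasi-empirical likelihood is built on a convex combination of the Kullback and χ² discrepancies, with weight $\varepsilon$ on the latter. We ask when its asymptotic χ² calibration is valid at every sample size, for i.i.d. symmetric observations in $\mathbb R^q$ without moment assumptions. The answer involves a critical weight $\varepsilon_*=0.4136\ldots$ and the critical dimension three. If $\varepsilon>\varepsilon_*$ and $q\ge3$, the tail of the statistic lies below the $\chi^2_q$ tail beyond a threshold depending only on $q$ and $\varepsilon$. At all sufficiently high confidence levels, the usual regions then have at least their nominal coverage for every $n$. If $\varepsilon<\varepsilon_*$ or $q\le2$, no such threshold exists. We do not compute the threshold, and the case $\varepsilon=\varepsilon_*$, $q\ge3$, is left open.

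## 1 Introduction

Confidence regions based on empirical likelihood (Owen, 1990, 2001) and on its generalizations (Newey & Smith, 2004) are calibrated by Wilks' theorem. For finite $n$ this calibration can be poor. Tsao (2004) showed that empirical likelihood cannot even reach high confidence levels, and a Bartlett correction (DiCiccio, Hall & Romano, 1991) does not remove this obstruction.

Bertail, Gautherat & Harari-Kermadec (2005) asked how finite sample coverage depends on the discrepancy. They proposed the quasi-Kullback family, which mixes the Kullback and χ² discrepancies with weights $1-\varepsilon$ and $\varepsilon$. Let $W_n$ be the resulting statistic, whose limit law is $\chi^2_q$, and put $\bar F_q(u)=\Pr(\chi^2_q\ge u)$. They bounded $\varepsilon W_n$ by a squared self-normalized sum and obtained, for symmetric observations,
$$\Pr(W_n\ge u)\le 2q\,e^{-\varepsilon u/(2q)}.$$

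The study of self-normalized sums under symmetry goes back to Efron (1969) and Eaton & Efron (1970). The inequality of Pinelis (1994) improves the last bound to
$$\Pr(W_n\ge u)\le \tfrac{2e^3}{9}\,\bar F_q(\varepsilon u);\tag{1}$$
see also Bertail, Gautherat & Harari-Kermadec (2008). For $q=1$ and $\varepsilon=1$, the best constant is about 3.18 (Bentkus & Dzindzalieta, 2015). None of these bounds justifies the χ² quantile itself. Neither do the recent moderate deviation theorems for Hotelling's statistic (Liu, Shao, Shi & Xu, 2026, Jing, Liu, Wang & Zhou, 2026), which control the size of the relative error under moment conditions.

We show that both losses in (1), the constant in front and the factor $\varepsilon$ inside, can be removed. For i.i.d. symmetric observations, $q\ge3$ and $\varepsilon>\varepsilon_*=0.4136\ldots$, we prove that
$$\Pr(W_n\ge u)\le\bar F_q(u)\qquad\text{for all }n\ge1\text{ and all }u\ge u_0(q,\varepsilon).\tag{2}$$
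By Wilks' theorem, no smaller bound can hold for all $n$. We also prove that (2) fails if $\varepsilon<\varepsilon_*$ or $q\le2$.

For fixed $u$, the margin in (2) can be of order $1/n$. Lattice effects must therefore be controlled to this order, uniformly over all symmetric laws. For ordinary sums and Euclidean balls, such accuracy holds for $q\ge5$ and fails in lower dimension (Götze & Zaitsev, 2014). That theory also relies on the statistic being quadratic, which $W_n$ is not. Our proof uses the randomness of the normalization, which is lost when one conditions on the observations up to their signs. This randomness damps the high frequency lattice effects, and what survives is small enough from dimension three on. A related smoothing effect of studentization was analysed by Götze & van Zwet (2006) in a one-dimensional example.

Part 2 fixes the notation and the hypotheses on the discrepancy. Part 3 identifies the critical weight. Part 4 states the bounds and their converses, and Part 5 discusses their scope. The main proofs are in the appendix.

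## 2 Empirical discrepancies in dual form

### 2.1 Notations

Let $\theta\in\mathbb R^q$ be identified by an estimating function $f(X,\theta)\in\mathbb R^q$, and let $Z_i=f(X_i,\theta)$ at the true value. The dual form of the empirical $\varphi^*$-discrepancy is
$$\beta_n(\theta)=\sup_{\lambda\in\mathbb R^q}\sum_{i=1}^n\big(-\lambda'Z_i-\varphi(\lambda'Z_i)\big).$$
We take this as the definition. With $\rho(x)=x-\varphi(-x)$,
$$W_n=2\beta_n(\theta)=2\sup_\lambda L(\lambda),\qquad L(\lambda)=\sum_{i=1}^n\rho(\lambda'Z_i).$$
The statistic is invariant under invertible linear maps of the data, and it increases with $\rho$. We call $Z$ symmetric if $Z$ and $-Z$ have the same law. This covers the estimation of a centre of symmetry, as well as linear regression with random design and conditionally symmetric errors.

### 2.2 Hypotheses

The tail of $W_n$ is governed by the function
$$\kappa(a)=\tfrac12\big(e^{\rho(a)}+e^{\rho(-a)}\big).$$

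**H1** $\rho$ is $C^\infty$ on $\mathbb R$, with $\rho(0)=0$, $\rho'(0)=1$ and $\rho''(0)=-1$.

**H2** $\sup\rho''<0$, and each derivative of order at least two is bounded.

**H3** $\kappa(a)<1$ for $a\ne0$, and $\kappa^{(4)}(0)=\rho^{(4)}(0)+4\rho^{(3)}(0)-2<0$.

**Remark 1** The inequality $\kappa\le1$ is necessary for any bound $\Pr(W_n\ge u)\le C\bar F_q(u)$ valid for all $n$, all $u$ and all symmetric laws. Indeed, take $Z_i$ uniform on $\{-1,1\}^q$ and $\lambda=(a,0,\dots,0)'$. Since $L(\lambda)\le\min(W_n/2,\,n|a|)$, such a bound gives $\kappa(a)^n=Ee^{L(\lambda)}=O(n^{q/2})$.

## 3 Quasi-Kullback discrepancies and the critical weight

The quasi-Kullback discrepancy with weight $\varepsilon\in[0,1]$ corresponds to
$$\rho_\varepsilon(x)=\varepsilon\,(x-x^2/2)+(1-\varepsilon)\log(1+x),$$
with $\rho_\varepsilon=-\infty$ on $(-\infty,-1]$ if $\varepsilon<1$. The weight $\varepsilon=0$ gives empirical likelihood. The weight $\varepsilon=1$ gives the squared self-normalized sum, an increasing function of Hotelling's statistic.

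For $\varepsilon>0$, the maximum of $\rho_\varepsilon$ is attained at $\varepsilon^{-1/2}$. Since $\log(1+x)>x-x^2/2$ for $x>0$, this maximum decreases strictly from $+\infty$ to $1/2$ as $\varepsilon$ goes from 0 to 1. We define $\varepsilon_*$ as the weight at which it equals $\log2$:
$$\sqrt{\varepsilon_*}-\tfrac12+(1-\varepsilon_*)\log\big(1+\varepsilon_*^{-1/2}\big)=\log2,\qquad\varepsilon_*=0.4136\ldots$$

**Lemma 1** *If $\varepsilon_*<\varepsilon\le1$, some function $\rho\ge\rho_\varepsilon$ satisfies **H1-H3**.*

**Proof.** For $\varepsilon=1$ take $\rho=\rho_1$, for which $\kappa(a)=e^{-a^2/2}\cosh a$.

Let $\varepsilon<1$, and let $\kappa_\varepsilon$ be associated with $\rho_\varepsilon$. For $0<a<1$, Hölder's inequality gives $\kappa_\varepsilon(a)\le(e^{-a^2/2}\cosh a)^\varepsilon$. For $a\ge1$, we have $\kappa_\varepsilon(a)\le\frac12e^{\max\rho_\varepsilon}<1$. Hence $\sup_{a\ge1/2}\kappa_\varepsilon(a)<1$. Moreover $\kappa_\varepsilon^{(4)}(0)=-2\varepsilon$.

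We now use a smooth version of Owen's pseudo-logarithm. Multiply the second derivative of $\log(1+x)$ by a smooth $[0,1]$-valued function equal to 0 below $-1+\eta$ and to 1 above $-1+2\eta$. Integrate twice, keeping the value and the slope at 0. Using the result in place of $\log(1+x)$ gives a function $\rho\ge\rho_\varepsilon$ satisfying **H1-H2**. It equals $\rho_\varepsilon$ above $-1+2\eta$ and is at most $\rho_\varepsilon(-1+2\eta)$ below. This last value tends to $-\infty$ as $\eta\to0$, so **H3** holds for small $\eta$. ◊

## 4 Exact χ² bounds

**Theorem 1** *Let $q\ge3$ and let $\rho$ satisfy **H1-H3**. There exist $u_0$ and $c>0$, depending only on $q$ and $\rho$, such that for **every** $n\ge1$, every i.i.d. symmetric sample in $\mathbb R^q$ and every $u\ge u_0$,*
$$\Pr(W_n\ge u)\le\Big(1-c\min\big(1,u^2/n\big)\Big)\bar F_q(u).\tag{3}$$

A slightly weaker bound holds without identical distribution.

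**Theorem 2** *Let $q\ge1$, let $\rho$ satisfy **H1-H3**, and let $Z_1,\dots,Z_n$ be independent and symmetric. Then $\Pr(W_n\ge u)\le C\bar F_q(u)$ for all $u>0$, where $C$ depends only on $q$ and $\rho$. If $q\ge3$, the factor $C$ may be replaced by $1+Cu^{-1/4}$.*

Both theorems are proved in Appendices A.1 to A.4. For the quasi-Kullback family we obtain the following classification.

**Theorem 3** *Let $W_n$ be built on $\rho_\varepsilon$.*

*a) If $\varepsilon_*<\varepsilon\le1$, the conclusions of Theorem 2 hold, and so does that of Theorem 1 when $q\ge3$.*

*b) If $0\le\varepsilon<\varepsilon_*$, there is $\gamma<1$ such that, for $Z_i$ i.i.d. uniform on $\{-1,1\}^q$ and every $u>0$,*
$$\sup_n\Pr(W_n\ge u)\ge e^{-\gamma u/2}.$$

*c) Let $q\le2$ and $0\le\varepsilon\le1$, and let $Z_i$ be i.i.d. uniform on the $2q$ signed coordinate vectors. Every open interval of $(0,\infty)$ contains, for each large $n$, a point $u$ with $\Pr(W_n\ge u)>\bar F_q(u)$.*

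*In particular, for $\varepsilon\ne\varepsilon_*$, (2) holds for all i.i.d. symmetric samples if and only if $q\ge3$ and $\varepsilon>\varepsilon_*$.*

**Proof.** Part a) follows from Lemma 1 and the monotonicity of $W_n$ in $\rho$.

For b), choose $x$ with $\rho_\varepsilon(x)>\log2$, and put $\gamma=\log2/\rho_\varepsilon(x)$ and $n=\lceil u/(2\rho_\varepsilon(x))\rceil$. With probability $2^{1-n}\ge e^{-\gamma u/2}$, all the first coordinates agree. In that case $W_n\ge2n\rho_\varepsilon(x)\ge u$.

Part c) is proved in Appendix A.5. ◊

**Corollary 1** *Let $q\ge3$ and $\varepsilon_*<\varepsilon\le1$. There is $\alpha_0(q,\varepsilon)>0$ with the following property. If $\alpha\le\alpha_0$ and the $f(X_i,\theta)$ are i.i.d. and symmetric at the true value, then the region $\{\theta:2\beta_n(\theta)\le\chi^2_q(1-\alpha)\}$ has coverage at least $1-\alpha$ for every $n$.*

**Proof.** Take $\alpha_0=\bar F_q(u_0)$. ◊

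## 5 Discussion

The two obstructions in Theorem 3 are of different kinds. Below the critical weight, the exponential rate of the tail is wrong. Below the critical dimension, a lattice oscillation of order $n^{-(q+1)/4}$ exceeds the margin $u^2/n$.

Kullback's discrepancy has $\kappa^{(4)}(0)=0$. So has every discrepancy that agrees with it up to order four, which is the condition for Bartlett-correctability in Corcoran (1998). These discrepancies are not covered by **H3**.

The coverage experiments of Bertail, Gautherat & Harari-Kermadec (2005) use a symmetric law on $\mathbb R^6$, and their fixed weight $\varepsilon=0.5$ exceeds $\varepsilon_*$. However, we have not computed $u_0$, so we make no claim about a particular level such as 90%. The weight $\varepsilon_*$ itself is not covered when $q\ge3$. Symmetry cannot be replaced by a zero mean alone, because of Bahadur & Savage (1956).

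## A Proofs of the main results

In A.1 to A.4, $\rho$ satisfies **H1-H3**. The positive constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $q$ and $\rho$. The same holds for the meaning of "$u$ large". We use the following facts:
$$\kappa(a)\le e^{-c\min(a^4,a^2)},\qquad\bar F_q(u)\asymp u^{q/2-1}e^{-u/2}\quad(u\ge1).\tag{4}$$
Also, for any vectors $v_j$ there is a unit vector $e$ such that
$$\sum_j(\lambda'v_j)^4\ge c\,(\lambda'e)^4\sum_j|v_j|^4\qquad\text{for all }\lambda.\tag{5}$$
Indeed, the left side is the fourth power of a seminorm, and its mean on the unit sphere is $3\sum|v_j|^4/(q(q+2))$. It suffices to take a supporting linear form at a maximum point on the sphere.

### A.1 A bound for a fixed configuration

For $\mathbf v=(v_1,\dots,v_n)$, let
$$\delta(\mathbf v)=\sum_i\Big(v_i'\big(\textstyle\sum_jv_jv_j'\big)^{-1}v_i\Big)^2,$$
with $\delta(\mathbf v)=\infty$ if the $v_i$ do not span $\mathbb R^q$. Let $p_u(\mathbf v)=\Pr(W_n\ge u)/\bar F_q(u)$ when $Z_i=\sigma_iv_i$ with independent fair signs $\sigma_i$.

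**Proposition 1** *Let $q\ge1$. Then $p_u(\mathbf v)\le C$ for all $u$ and $\mathbf v$. Moreover, there is $M_0$ such that $p_u(\mathbf v)\le1/4$ whenever $u$ is large and $\delta(\mathbf v)u^2\ge M_0$.*

**Proof.** We may assume $u$ large. Suppose first that the $v_i$ span, and normalize so that $\sum v_iv_i'=I$. The Hessian of $L$ is then bounded. So $W_n\ge u$ implies $L\ge w:=u/2-C$ on a unit ball, and
$$\Pr(W_n\ge u)\lesssim\int\Pr(L(\lambda)\ge w)\,d\lambda.$$

Put $r=|\lambda|$, $a_i=\lambda'v_i$ and $\mathcal A(\lambda)=\sum\min(a_i^4,a_i^2)$. Since $L(\lambda)\le\sum\sigma_ia_i$, Hoeffding's inequality bounds the integrand by $e^{-u}$ for $r\le\sqrt u/4$. For $r\ge\sqrt u/4$, we claim that
$$\Pr(L(\lambda)\ge w)\lesssim e^{-u/2}\,r^{-1}\exp\big(-c\mathcal A(\lambda)-c|r-\sqrt u|\big).\tag{6}$$
By (4), $Ee^{L(\lambda)}\le e^{-c\mathcal A}$. Markov's inequality thus gives (6) when $\mathcal A/r^2$ exceeds a small fixed constant.

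Otherwise, let $\tilde P$ be the law with density proportional to $e^{L(\lambda)}$. The signs remain independent under $\tilde P$. Fix $a_0$ such that $|\rho(a)-\rho(-a)|\asymp|a|$ for $|a|\le a_0$. Write $L=L_1+L_2+L_3$, where $L_3$ collects the indices with $|a_i|>a_0$, and where $L_1$ and $L_2$ each have $\sum a_i^2\ge r^2/5$. Then $L_3=O(\mathcal A)$, and Taylor's formula gives $\tilde E(L_1+L_2)=r^2/2+O(\mathcal A)$.

If $L\in[y,y+1]$, one of $L_1,L_2$ is at distance at least $(|y-r^2/2|-C\mathcal A-1)/2$ from its mean. Apply Hoeffding's inequality to that sum. By the Berry-Esseen theorem, the other falls in any given unit interval with probability $O(1/r)$. Hence
$$\tilde P(L\in[y,y+1])\lesssim r^{-1}\exp\big(-(|y-r^2/2|-C\mathcal A)/r\big).$$
Now (6) follows from
$$\Pr(L\ge w)\le e^{-w}Ee^L\sum_{k\ge0}e^{-k}\tilde P\big(L\in[w+k,w+k+1]\big).$$

Integrating (6), with $\Theta$ uniform on the unit sphere, we get
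$$p_u(\mathbf v)\lesssim E\exp\big(-c\mathcal A(\sqrt u\,\Theta/4)\big)+e^{-u/4}.$$
Since $\mathcal A\ge\min\big(\sum a_i^4,(\sum a_i^4)^{1/2}\big)$, both assertions follow from (5).

If the $v_i$ do not span, the first assertion in lower dimension gives $p_u(\mathbf v)\lesssim u^{-1/2}$. ◊

### A.2 A sharp bound for paired configurations

From now on $q\ge3$ and $M=8M_0$. Let $v_1,\dots,v_{2n}$ satisfy
$$\sum_jv_jv_j'=2I,\qquad\Delta:=\sum_j|v_j|^4\le Mu^{-2}.\tag{7}$$
Note that $\Delta\ge2q^2/n$. Let $\mathcal P$ be a partition of the indices into $n$ pairs. Independently for each $i$, let $Z_i$ be a uniformly chosen member of the $i$-th pair, multiplied by a fair sign.

Call $j$ *light* if $|v_j|^2\le4\Delta$, and call a pair light if both its members are. For $\xi\in\mathbb R^q$ put $b_j=\xi'v_j$, and define
$$N_{\mathcal P}(X)=\int_{|\xi|\le X}\exp\Big(-c_1\sum_{j\text{ light}}\sin^2(2b_j)-\frac{c_1}{X^2}\sum_{\{j,k\}\in\mathcal P\text{ light}}(b_j^2-b_k^2)^2\Big)d\xi.$$

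**Proposition 2** *There are $c_0,c_1>0$ such that, under (7), for $u$ large and $1\le T\le u^{-3/2}/\Delta$,*
$$\frac{\Pr(W_n\ge u)}{\bar F_q(u)}\le1-c\Delta u^2+\frac CT+Cu^{(5-q)/4}\sum_XX^{-(q+1)/2}N_{\mathcal P}(X).\tag{8}$$
*The sum is over the $X\in\sqrt u\,2^{\mathbb Z}$ with $c_0\Delta^{-1/2}\le X\le8T\sqrt u$.*

The proof is a complex version of the method of mixtures (see de la Peña, Klass & Lai, 2004, and, for the tails of quadratic forms, Fang, Liu & Shao, 2021). The exponent $(q+1)/2$ is the one familiar from Esseen (1945).

**Proof.** Let $h_i$ be the largest value of $|Z_i|^2$. Given $\lambda$, put $r=|\lambda|$, $x_i=\lambda'Z_i$ and $s_i=Ex_i^2$, and let $a_i$ be the largest value of $|x_i|$. Then
$$\sum h_i\le2q,\quad\sum h_i^2\le\Delta,\quad s_i\asymp a_i^2\le h_ir^2,\quad\sum s_i=r^2,\quad\sum_{i\text{ light}}s_i\ge\tfrac34r^2.$$
Set $\tau=1/2-1/u$ and $z=\tau+\mathrm it$. We call a term negligible if it is $O(\Delta)\bar F_q(u)$. Recall that $u\lesssim\Delta^{-1/2}$.

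*i) A band-limited majorant.* Let $k_0=8q+8$. There is a function $m$, supported in $[-T,T]$, with $|m^{(k)}(t)|\lesssim|z|^{-1-k}$ for $k\le k_0$ and $m(0)\asymp1$, such that $F(w)=\frac1{2\pi}\int m(t)e^{zw}dt$ satisfies
$$F\ge\mathbf 1_{[0,\infty)},\qquad EF(\chi^2_q-u)\le(1+C/T)\bar F_q(u).\tag{9}$$

To construct it, start from $e^{-\tau w}\mathbf 1_{w\ge0}$, whose Fourier transform is $1/z$. Multiply this transform by a smooth even function of $t/T$, supported in $[-1,1]$ and equal to 1 near 0. By integration by parts, this changes the function by $O((1+T|w|)^{-k_0-2})$. Then add $Cp(Tw)$, where $p$ is the convolution of $(1+|w|)^{-k_0-2}$ with a Schwartz probability density whose spectrum lies in $[-1,1]$.

The result, $e^{-\tau w}F(w)$, is a majorant with excess integral $O(1/T)$. The second part of (9) follows, because $e^{\tau w}$ times the $\chi^2_q$ density at $u+w$ is $O(\bar F_q(u))$ uniformly in $w$.

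*ii) Replacing the supremum by an integral.* Let $H=-\nabla^2L$ and
$$D(\lambda)=e^{(\operatorname{tr}H(\lambda)-q)/2}=e^{\sum d_i},\qquad d_i=\tfrac12\big(-\rho''(x_i)|Z_i|^2-E|Z_i|^2\big).$$
Then $d_i=O(h_i)$, $D\asymp1$ and $D\ge(\det H)^{1/2}$. Let $R=\Delta^{-3/8}$, and let $\zeta(\lambda)\in[0,1]$ be a fixed smooth function of $\lambda/R$, equal to 1 for $r\le R$ and to 0 for $r\ge2R$.

Let $\mathcal E$ be the event that $\sum Z_iZ_i'\ge I/2$ and that the maximizer $\hat\lambda$ of $L$ has norm at most $R/2$. The first condition implies $|\hat\lambda|\lesssim|\sum Z_i|$. Hoeffding's inequality therefore gives $\Pr(\mathcal E^c)\lesssim e^{-cR^2}$, which is negligible.

On $\mathcal E$, for $|t|\le T$,
$$(z/\pi)^{q/2}\int\zeta De^{2zL}d\lambda=e^{zW_n}\Big(\frac{D(\hat\lambda)}{\det H(\hat\lambda)^{1/2}}+O(\Delta/|z|)\Big).\tag{10}$$
To see this, put $\eta=\Delta^{1/4}$, $\lambda=\hat\lambda+y/\eta$ and $\ell(y)=\eta^2(W_n-2L(\lambda))$. The Hessian of $\ell$ lies between $cI$ and $CI$. Since $|\nabla^kL|\lesssim\sum h_i^{k/2}$, the third derivatives of $\ell$ are $O(\eta)$ and the higher ones are $O(\eta^2)$. As a function of $y$, $D$ has first derivatives $O(\eta)$ and higher ones $O(\eta^2)$. The region $|y|\ge1/2$ carries a factor $e^{-c/\eta^2}$ and can be cut off smoothly.

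Now apply the stationary phase expansion (Hörmander, 1990, Theorem 7.7.5), with large parameter $|z|/\eta^2$ and phase $\mathrm iz\ell/|z|$. This expansion is uniform over bounded families of amplitudes and of uniformly nondegenerate phases with nonnegative imaginary part. Its first correction is $\eta^2/z$ times a bounded combination of $D''$, $D'\ell'''$, $D\ell^{(4)}$ and $D(\ell''')^2$ at $y=0$. Each of these is $O(\eta^2)$. The rest of the expansion is $O(\eta^4/|z|^2)$. This proves (10).

Define the real random variable
$$J=\frac1{2\pi}\iint m(t)e^{-zu}(z/\pi)^{q/2}\zeta De^{2zL}\,d\lambda\,dt.$$
By (9) and (10), $J\ge\mathbf 1_{W_n\ge u}-C\Delta e^{\tau(W_n-u)}$ on $\mathcal E$. Put
$$\Psi(z,\lambda)=E\big[De^{2zL}\big]=\prod_i\mu_i(z),\qquad\mu_i(z)=Ee^{d_i+2z\rho(x_i)}.$$

By **H3** and Jensen's inequality, $Ee^{2\tau\rho(x_i)}\le1$. For a light pair and $r\le2R$, $a_i$ is small, and $Ee^{\rho(x_i)/2}=1-s_i/8+O(a_i^4)$. Hölder's inequality between the exponents $1/2$ and $1$ then gives $Ee^{2\tau\rho(x_i)}\le e^{-cs_i/u}$. Thus
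$$\Psi(\tau,\lambda)\lesssim e^{-cr^2/u}\qquad(r\le2R).\tag{11}$$
Together with (10) at $t=0$, this yields $Ee^{\tau W_n}\mathbf 1_{\mathcal E}\lesssim u^{q/2}$. Furthermore,
$$Ee^{2\tau L}\mathbf 1_{\mathcal E^c}\le\Pr(\mathcal E^c)^{2/u}\lesssim\exp(-c\Delta^{-1/4}),$$
so $EJ\mathbf 1_{\mathcal E^c}$ is negligible. We conclude that
$$\Pr(W_n\ge u)\le EJ+C\Delta u\,\bar F_q(u).\tag{12}$$

Let $g_i(z)=e^{z(2z-1)s_i}$ and $G=\prod g_i=e^{z(2z-1)r^2}$. Since $(z/\pi)^{q/2}\int G\,d\lambda=(1-2z)^{-q/2}$, replacing $\zeta\Psi$ by $G$ in $EJ$ gives exactly $EF(\chi^2_q-u)$.

Call $(t,\lambda)$ *low* if $|t|r\le c_0\Delta^{-1/2}$, and *high* otherwise. The contribution of $G$ is negligible on the high region and on $\{r\ge R\}$. It remains to integrate $\zeta(\Psi-G)$ over the low region and $\zeta\Psi$ over the high region.

*iii) The low region outside its core.* For $|z|\ge1/4$ and $h_i+|z|^2a_i^2\le1$, separate the even and odd parts of the exponent in $Z_i$ and expand. This gives
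$$\mu_i(z)=g_i(z)+O\big((h_i+|z|^2a_i^2)^2\big).\tag{13}$$
When $h_i+|z|^2a_i^2>1$, (13) holds trivially wherever $\mu_i$ and $g_i$ are bounded.

On the low region, $|\mu_i|$ and $|g_i|$ are at most $e^{Ch_i}$. For a light pair, the phases at $x_i=\pm a_i$ differ by an amount of order $|t|a_i\le2c_0$. So, if $c_0$ is small, both are at most $e^{Ch_i-cs_i(t^2+1/u)}$. Telescoping the products, we get
$$|\Psi-G|\lesssim\Delta(1+|z|r)^4e^{-ct^2r^2-cr^2/u}.$$

Define the core by $u^{1/3}\le r\le\sqrt u\log u$ and $|t|r\le\log u$. The integral in $t$ of $|z|^{q/2-1}(1+|z|r)^4e^{-ct^2r^2}$ is $O(r^{-q/2}+r^3)$. The region $r\le u^{1/3}$ therefore contributes
$$O\big(\Delta u^{(q+3)/3}e^{-u/2}\big)=O(\Delta u^{3/2})\bar F_q(u).$$
The rest of the low region outside the core carries a factor $e^{-c\log^2u}$ and is negligible.

*iv) The core.* Here $\zeta=1$. Let $\kappa_i=Ee^{\rho(x_i)}$ and $\Pi(\lambda)=\prod\kappa_i\le1$. For complex $z$ with $|2z-1|\le(\log u)^{-5}$,
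$$\mu_i(z)/g_i(z)=\kappa_i+O\big(|2z-1|a_i^4+h_i^2+h_ia_i^2\big).$$
For $a_i\le1$, this follows from (13), Cauchy's estimate, and the expansion $\mu_i(1/2)=\kappa_i+O(h_i^2+h_ia_i^2)$. For $a_i>1$ it is immediate, since $\rho$ is bounded above and $a_i^2\lesssim\log^2u$.

The sum of these errors is bounded. Writing $\mathcal L$ for a power of $\log u$, we obtain
$$\Psi/G-1=O(\Delta u^2\mathcal L)\ \text{ on this disc},\qquad(\Psi/G)(\tau,\lambda)=\Pi(\lambda)+O(\Delta u\mathcal L).$$
By Cauchy's estimates, $Q(t)=m(t)z^{q/2}(\Psi/G-1)$ and its first two derivatives are $O(\Delta u^2\mathcal L)$ on the core.

With $d=(1-4/u)r^2-u$, we have $e^{-zu}G=e^{-\tau u-2\tau r^2/u}e^{\mathrm itd-2t^2r^2}$. Taylor's formula gives
$$\int_{|t|r\le\log u}Q(t)e^{\mathrm itd-2t^2r^2}dt=Q(0)\sqrt{\frac\pi2}\,\frac{e^{-d^2/(8r^2)}}r+O(\Delta u^2\mathcal L)\Big(\frac{e^{-d^2/(16r^2)}}{r^2}+\frac1{r^3}\Big).$$
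Since $d^2/r^2\ge c(r-\sqrt u)^2-C$, the error terms contribute $O(\Delta u^{3/2}\mathcal L)\bar F_q(u)$ after integration in $\lambda$.

What remains is the integral of $\Pi-1\le0$ against a positive kernel. This kernel is at least $cu^{-1/2}e^{-u/2}$ on the shell $\sqrt u\le r\le\sqrt u+1$. By (4) and (5), $1-\Pi(\lambda)\gtrsim\min(1,\Delta(\lambda'e)^4)$. As $\Delta u^2\le M$, the core contributes at most $-c\Delta u^2\bar F_q(u)$ for $u$ large. This term absorbs the errors in (12) and in step iii).

*v) The high region.* By conjugation it suffices to treat $t>0$. Put $\xi=t\lambda$ and integrate first in $t$, for fixed $|\xi|\ge c_0\Delta^{-1/2}$. Write
$$\Psi(z,\xi/t)=e^{-\mathrm i|\xi|^2/t}A(t),\qquad A(t)=Ee^{\sum Y_i},\qquad Y_i=d_i+2z\rho(x_i)+\mathrm its_i.$$
Let $\Gamma=\sum_i\big(1-|\mu_i(z)/\mu_i(\tau)|^2\big)$ and $B=u+tu^{3/2}\sqrt\Delta$. We claim that, for $k\le k_0$ and $r\le2R$,
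$$|(t\partial_t)^kA(t)|\lesssim B^ke^{-c\Gamma}.\tag{14}$$

Put $\omega=1+r/\sqrt u$, so that $a_i\lesssim\omega$. For $1\le l\le k_0$,
$$(t\partial_t)^lY_i=(-1)^l\big(2\tau x_i-\mathrm it(x_i^2-s_i)\big)+O\big(\omega^l(a_i^2+h_ia_i+ta_i^3)\big).$$
Let $\tilde E$ refer to the product law with density proportional to $De^{2\tau L}$. We have $\tilde Ex_i=O(a_i^2+h_ia_i)$ and $\tilde E(x_i^2-s_i)=O(a_i^3+h_ia_i^2)$. Also $\sum a_i^3\lesssim\sqrt\Delta\,r^3$ and $\sum a_i^4\le\Delta r^4$. By Hoeffding's inequality, the sum of the $(t\partial_t)^lY_i$ over any set of indices has $L^{k_0}$ norm $O(\omega^CB)$ under this law.

Now $(t\partial_t)^kA/\Psi(\tau,\lambda)$ is a combination of $\tilde E$-expectations of $e^{\mathrm i\sum\operatorname{Im}Y_i}$ times at most $k$ such sums. We use a standard splitting device. Divide the indices into $k+1$ groups, each contributing at least $\Gamma/(k+1)-1$ to $\Gamma$, and expand each sum over the groups. Every resulting monomial omits one group. By independence, that group supplies a factor $O(e^{-c\Gamma})$. Hölder's inequality and (11), which absorbs the powers of $\omega$, give (14).

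Use a smooth dyadic partition of unity, with $t=t_0s$, $t_0\in2^{\mathbb Z}$ and $1/2<s<2$. Only $1\le t_0\le2T$ and $|\xi|\le\Delta^{-2}$ contribute. Up to the factor $e^{-\tau u}$, each piece is an integral in $s$ with phase
$$\Phi(s)=-t_0us-\frac{|\xi|^2}{t_0s}.$$
Including the Jacobian $t^{-q}$, its amplitude has $k$-th derivative $O(t_0^{-q/2}B^k\sup_se^{-c\Gamma})$.

Put $\Lambda=t_0u+|\xi|^2/t_0$ and $s_*=|\xi|/(t_0\sqrt u)$. The derivatives of $\Phi$ are $O(\Lambda)$. Since $\Lambda\ge t_0u$ and $\Lambda\ge2|\xi|\sqrt u\gtrsim\sqrt{u/\Delta}$,
$$B/\Lambda\lesssim\sqrt{u\Delta}\lesssim\Delta^{1/4},\qquad B^2/\Lambda\lesssim\sqrt u.$$

If $s_*\notin[1/4,4]$, then $|\Phi'|\gtrsim\Lambda$. Integrating by parts $k_0$ times bounds the piece by $C\Delta^{2q+2}$. The total of these pieces is negligible.

If $s_*\in[1/4,4]$, then $|\Phi'(s)|\gtrsim\Lambda|s-s_*|$. Cut out smoothly a neighbourhood of $s_*$ of length $\Lambda^{-1/2}$, and integrate by parts twice outside it. The piece is at most
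$$Ct_0^{-q/2}\sqrt u\,\Lambda^{-1/2}\sup_se^{-c\Gamma}\lesssim t_0^{-(q+1)/2}\sup_se^{-c\Gamma}.\tag{15}$$

In this case $r\le8\sqrt u$, so all the $a_i$ are bounded. The four outcomes of each pair thus have tilted probability at least $c$. Hence $1-|\mu_i(z)/\mu_i(\tau)|^2\gtrsim\sin^2(t\rho(x)-t\rho(x'))$ for any two values $x,x'$ of $x_i$. For $x=b_j/t$,
$$t\rho(x)-t\rho(-x)=2b_j+O(t|x|^3),\qquad t\rho(x)+t\rho(-x)=-b_j^2/t+O(t|x|^3).$$
Over light indices, the squared remainders sum to $O(T^2u^3\Delta^2)=O(1)$, and $b_j^2/t\lesssim Tu\Delta\le u^{-1/2}$. Using $\sin^2(a+b)\le2\sin^2a+2\sin^2b$, we find
$$\Gamma\ge c\sum_{j\text{ light}}\sin^2(2b_j)+\frac c{t_0^2}\sum_{\{j,k\}\in\mathcal P\text{ light}}(b_j^2-b_k^2)^2-C.$$
Put $X=4t_0\sqrt u\ge|\xi|$. Integrating (15) in $\xi$ and dividing by $u^{q/2-1}$ gives the last term of (8). ◊

### A.3 Averaging over the pairing

For $b\in\mathbb R^N$, write $|b|$ for the vector of absolute values.

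**Lemma 2** *Let $\mathcal V$ be a $q$-dimensional subspace of $\ell_p^N$, with $p\in\{2,4\}$. For any $g\in\mathbb R^N$ and $r>0$, the set $\{b\in\mathcal V:\||b|-g\|_p\le r\}$ is covered by $C(q)$ balls of $\mathcal V$ of radius $r$.*

**Proof.** By Lewis (1978), $\mathcal V$ has a parametrization $b_j=w_j^{1/p}e_j'y$, $y\in\mathbb R^q$, with unit vectors $e_j$ and weights $w_j\ge0$ such that $\sum w_je_je_j'=I$. For such a family, the Brascamp-Lieb inequality in the form of Ball (1989) reads
$$\int\prod_jf_j(e_j'y)^{w_j}dy\le\prod_j\Big(\int f_j\Big)^{w_j}.$$
Drop the indices with $w_j=0$, and take $f_j(s)=\exp\big(-\big||s|-g_jw_j^{-1/p}\big|^p/(2r)^p\big)$. Since $\int f_j\le8r$ and $\sum w_j=q$, the set $\{\||b|-g\|_p\le2r\}$ has volume at most $e(8r)^q$ in $y$.

This set contains disjoint balls of radius $r/2$ around the points of a maximal $r$-separated subset of the original set. Each has volume at least $cr^q$, because $\|b\|_p\le q^{1/p}|y|$. ◊

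**Lemma 3** *Assume (7), with $u$ large, and let $\mathcal P$ be a uniformly random pairing. For $c_0\Delta^{-1/2}\le X\le1/\Delta$,*
$$EN_{\mathcal P}(X)\lesssim(X\sqrt\Delta)^{q/2+3/10}.$$

**Proof.** Let $b=b(\xi)$ be the vector of the $b_j$ over light indices. At most $1/(16\Delta)\le n$ indices are not light, and they have $\sum|v_j|^2\le1/4$. Hence
$$|\xi|^2\le\|b\|_2^2\le2|\xi|^2,\qquad\|b\|_4\le\Delta^{1/4}|\xi|.$$
Let $b_*$ be a median of the light $|b_j|$, so that $b_*\le2|\xi|/\sqrt n$. Put $U(\xi)^2=\sum_{j\text{ light}}(b_j^2-b_*^2)^2$.

*i) The pairing.* Fix $|\xi|\le X$. The numbers $y_j=(b_j^2-b_*^2)^2/X^2$ are bounded. Reveal $\lfloor n/10\rfloor$ pairs, each time choosing the unmatched light index $j$ with the largest $y_j$. At step $s$, this $y_j$ is at least the $(2s-1)$-th largest of all.

With conditional probability at least $1/8$, the partner $k$ of $j$ is light and lies, in the weak sense, on the other side of the median. In that case $(b_j^2-b_k^2)^2/X^2\ge y_j$. Multiplying the conditional expectations, we obtain
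$$EN_{\mathcal P}(X)\le\int_{|\xi|\le X}\exp\Big(-c_1\sum_{j\text{ light}}\sin^2(2b_j)-cU(\xi)^2/X^2\Big)d\xi.\tag{16}$$

*ii) Cells.* Call a *cell* any closed ball of radius $\Delta^{-1/4}/4$ for the norm $\|b(\xi)\|_4$. Let $\Sigma(\xi)$ be the sum of sines in (16). If $\xi$ is the difference of two points of a cell, then $\|b\|_4^4\le|\xi|^2/4$, and therefore
$$\Sigma(\xi)\ge4\|b\|_2^2-\tfrac{16}3\|b\|_4^4\ge2|\xi|^2.$$
If $\xi_1$ minimizes $\Sigma$ on a cell, then $4\Sigma(\xi)\ge\Sigma(\xi-\xi_1)\ge2|\xi-\xi_1|^2$ on that cell. So the integral of $e^{-c_1\Sigma}$ over any cell is $O(1)$.

*iii) Counting cells.* Let $r\ge X$ and $Y=r\sqrt\Delta\ge c_0$. We show that $\{|\xi|\le r,\ U(\xi)\le r\}$ is covered by $O(Y^{q/2+3/10})$ cells.

Suppose first that $b_*\le Y^{3/5}$. We have $\||b|-b_*\|_4\le\sqrt r$. The geometric mean of the two bounds on $b_*$ gives $b_*\lesssim Y^{3/10}\sqrt r\,n^{-1/4}$. Round $b_*$ to a multiple of $\sqrt r(2n)^{-1/4}$, which leaves $O(Y^{3/10})$ values. For each value, Lemma 2 gives $O(1)$ balls of $\ell_4$-radius $2\sqrt r$. Each ball is covered by $O(Y^{q/2})$ cells.

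Suppose next that $b_*>Y^{3/5}$. Then $\||b|-b_*\|_2\le U/b_*\le rY^{-3/5}$. Round $b_*$ to a multiple of $rY^{-3/5}(2n)^{-1/2}$, which leaves $O(Y^{3/5})$ values. For each value, Lemma 2 gives $O(1)$ balls of $\ell_2$-radius $2rY^{-3/5}$. Since $\|b\|_4\le\Delta^{1/4}\|b\|_2$, each ball is covered by $O(Y^{2q/5})$ cells. Finally, $3/5+2q/5\le q/2+3/10$ for $q\ge3$.

Apply this count with $r=kX$, $k\ge1$, and sum over the layers $(k-1)X\le U\le kX$ in (16). ◊

### A.4 Proof of Theorems 1 and 2

Let $q\ge3$ and let $u$ be large. Consider a configuration $\mathbf v$ with $\delta(\mathbf v)u^2\le M_0$, and normalize it so that $\sum v_iv_i'=I$. Pair each vector with a copy of itself, so that (7) holds with $\Delta=2\delta(\mathbf v)$. For $T=u^{1/4}$, the sum in (8) is empty. Together with Proposition 1, this gives, for every configuration,
$$p_u(\mathbf v)\le1+Cu^{-1/4}\le5/4.\tag{17}$$
Theorem 2 follows from Proposition 1 and (17), by conditioning on the observations up to their signs and enlarging $C$ to cover bounded $u$.

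For Theorem 1, draw $2n$ i.i.d. observations and pair them uniformly at random. Keep one member of each pair at random, and give it a random sign. The statistic of the $n$ retained vectors has the law of $W_n$. Condition on the $2n$ observations, and let $\Delta$ be four times their value of $\delta$.

If $\Delta u^2\le M$, a linear change of variables gives (7). Average (8) over the pairing, with $T=u^{-3/2}/\Delta$. By Lemma 3, the sum over $X$ is dominated by a decreasing geometric series and is $O(\Delta^{(q+1)/4})$. The conditional probability divided by $\bar F_q(u)$ is therefore at most
$$1-c\Delta u^2+C\Delta u^{3/2}+Cu^{(5-q)/4}\Delta^{(q+1)/4}.$$
Because $q\ge3$, the last term is at most $C\Delta\sqrt u$. For $u$ large, the whole expression is at most $1-c\Delta u^2/2$. Recall that $\Delta\ge2q^2/n$.

If $\Delta u^2>M$, let $\mathbf v$ and $\mathbf w$ be the retained and the discarded halves. Up to signs, they have the same conditional law. Deleting observations can only increase the remaining terms of $\delta$, so
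$$\delta(\mathbf v)+\delta(\mathbf w)\ge\Delta/4>2M_0u^{-2}.$$
By Proposition 1, one of $p_u(\mathbf v)$ and $p_u(\mathbf w)$ is at most $1/4$. By (17), the other is at most $5/4$. The conditional probability is thus at most $\frac34\bar F_q(u)$.

The two cases together prove (3). ◊

### A.5 Proof of Theorem 3 c)

Let $n_j$ be the number of observations on the $j$-th axis, let $S_j$ be the sum of their signs, and put $V=(S_j/\sqrt{n_j})_{j\le q}$. Outside an event of exponentially small probability, $|n_j/n-1/q|\le1/10$. We condition on such values of the $n_j$.

We have $W_n=\sum_jn_jw(S_j/n_j)$, where
$$w(y)=\sup_x\{(1+y)\rho_\varepsilon(x)+(1-y)\rho_\varepsilon(-x)\}.$$
This function is even and convex, and equals $y^2+O(y^4)$ near 0. So $\sqrt{W_n}=|V|+O(1/n)$ whenever either side is bounded.

Let $\phi$ be the standard normal density on $\mathbb R^q$. For smooth, uniformly bounded functions $g$ supported in a fixed ball, the local limit theorem for fair signs and Poisson summation give
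$$Eg(V)=\sum_{k\in\mathbb Z^q}(-1)^{\sum k_jn_j}\,\widehat{g\phi}\big((\pi k_j\sqrt{n_j})_j\big)+O(1/n).\tag{18}$$

Fix a smooth $\psi\ge0$, not identically zero, with compact support in $(0,\infty)$. Let $e_n(r)=\Pr(W_n\ge r^2)-\bar F_q(r^2)$. Apply (18) to $g(x)=\int_{|x|}^\infty\psi$ and average over the $n_j$. This gives
$$\int\psi(r)e_n(r)\,dr=O(1/n).\tag{19}$$

Now let $\nu=\pi\sqrt n$, so that
$$\int_0^s\psi(r)e^{\mathrm i\nu r}dr=\frac{\psi(s)e^{\mathrm i\nu s}}{\mathrm i\nu}+O(1/n).$$
Apply (18) to $g(x)=\psi(|x|)e^{\mathrm i\nu|x|}$. For $k\in\{-1,1\}^q$, the frequency has norm exactly $\nu$ and the sign is $(-1)^n$, whatever the $n_j$. These $2^q$ terms are equal, and by stationary phase on the sphere their modulus is of order $\nu^{-(q-1)/2}$.

For $q\le2$, every other frequency has norm outside $[0.8\nu,1.2\nu]$. Integration by parts shows that the corresponding terms sum to $O(1/n)$. Therefore
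$$\Big|\int\psi(r)e^{\mathrm i\nu r}e_n(r)\,dr\Big|\asymp n^{-(q+1)/4}.$$
If $e_n\le0$ on the support of $\psi$, the left side is $O(1/n)$ by (19). For $q\le2$ and $n$ large, this is impossible. ◊
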